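# Necessary and Sufficient Conditions for Ordering Beliefs by the Value Functions of TP2 POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when one belief has at least the optimal value of another in every discounted partially observed Markov decision process (POMDP) with increasing rewards and totally positive (TP2) transition and observation matrices. By Lovejoy's theorem, likelihood ratio dominance is sufficient. We prove that it is also necessary when there are four or more states and the beliefs are strictly positive. With three states the exact condition is the weaker hazard rate dominance, and the TP2 assumptions can be relaxed. No fixed horizon makes likelihood ratio dominance necessary: the $N$-stage value functions satisfy an additional inequality, whose sharp exponent for four or more states is $N$. We also determine which entries of the vectors of the value function are always ordered, correcting an earlier claim for three states.

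## 1 Introduction

This paper identifies the order on beliefs that is respected by the value functions of all TP2 POMDPs. Structural results for POMDPs usually begin by showing that the value function is monotone in the belief. The order used in that step limits every result built on it, including threshold policies and myopic bounds.

The standard result is due to Lovejoy [6]; see also [3, 9]. If the rewards increase with the state and the transition and observation matrices are TP2, then the value function increases in the monotone likelihood ratio (MLR) order. Recent work continues to use this order [2, 8, 14]. The usual reason is that MLR dominance is the form of stochastic dominance that survives conditioning [13]. But that fact concerns each posterior separately, whereas the value function averages over posteriors and is convex. It does not show that the MLR order is needed.

Indeed, Krishnamurthy [4, Theorem 4.3], returning to a question of Albright [1], states that for three states Lovejoy's assumptions make every vector of the piecewise linear value function increasing. This would give monotonicity in the much weaker first order dominance. The statement turns out to be incorrect, but it raises a natural question that we have not found in the literature: *which pairs of beliefs do Lovejoy's assumptions actually order, and is the three-state case special?*

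Theorem 3.2 is our main result. With three states the answer is the hazard rate order, which lies strictly between MLR and first order dominance. In this case both the hypotheses and the conclusion of Lovejoy's theorem can be improved. With four or more states the answer for strictly positive beliefs is the MLR order, which gives a converse to Lovejoy's theorem.

Three further results accompany it. Corollary 3.3 lists the inequalities that always hold between two entries of a value function vector. Corollary 3.4 examines whether the copositive dominance condition of [4, 5] can be weakened. Theorem 3.5 shows that the converse requires arbitrarily long horizons, and estimates how long.

## 2 The Partially Observed Markov Decision Process

The state space is $\{1,\dots,X\}$, and the action and observation spaces are finite ordered sets. Let $\Pi(X)$ be the set of beliefs (probability vectors), with vertices $e_1,\dots,e_X$. A prime denotes transpose, and increasing means nondecreasing. For a nonnegative vector $x$, write $|x|$ for the sum of its entries, and $[x]=x/|x|$ if $x\ne0$.

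Action $u$ has reward vector $r_u$, transition matrix $P(u)$ and observation matrix $B(u)$. Let $B_y(u)$ be the diagonal matrix formed from column $y$ of $B(u)$. The probability of observation $y$ and the updated belief are
$$\sigma(\pi,y,u)=|B_y(u)P'(u)\pi|,\qquad T(\pi,y,u)=[B_y(u)P'(u)\pi].$$
Fix a discount factor $\rho\in(0,1)$. The value function solves Bellman's equation
$$V(\pi)=\max_u Q(\pi,u),\qquad Q(\pi,u)=r_u'\pi+\rho\sum_y V(T(\pi,y,u))\,\sigma(\pi,y,u).\tag{1}$$

Iterating (1) from $V_0=0$ gives the $k$-stage functions $Q_k$ and $V_k$, and $V_k\to V$ uniformly. By [11], $V_k(\pi)=\max_{\gamma\in\Gamma_k}\gamma'\pi$ for a finite set $\Gamma_k$. We take $\Gamma_k$ minimal and call its elements the *vectors of $V_k$*. Each attains the maximum on an open set of beliefs.

## 3 Main Structural Result

**Definition 3.1 (Stochastic orders [10]).** For a belief $\pi$, let $\bar\pi(i)=\sum_{l\ge i}\pi(l)$.

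- MLR dominance: $\pi\ge_r\nu$ if $\pi(i)\nu(j)\le\nu(i)\pi(j)$ for all $i<j$.
- Hazard rate dominance: $\pi\ge_h\nu$ if $\bar\pi(i)\bar\nu(j)\le\bar\nu(i)\bar\pi(j)$ for all $i<j$.
- First order dominance: $\pi\ge_s\nu$ if $\bar\pi(i)\ge\bar\nu(i)$ for all $i$.

Each order implies the next. For $X=3$,
$$\pi\ge_h\nu\iff \pi(1)\le\nu(1)\ \text{ and }\ \pi(2)\nu(3)\le\nu(2)\pi(3).\tag{2}$$

A *TP2 POMDP* is one that satisfies the following for every action $u$.

**(A1)** The entries of $r_u$ are increasing.

**(A2)** $P(u)$ is TP2, that is, its $2\times2$ minors are nonnegative.

**(A3)** $B(u)$ is TP2.

Lovejoy's theorem [6, Proposition 1] states that under A1–A3, $V$ and every $V_k$ are MLR increasing. For three states we also use two weaker assumptions.

**(A2′)** The rows of $P(u)$ increase in the hazard rate order.

**(A3′)** The rows of $B(u)$ satisfy $B_{1\cdot}(u)\le_r B_{2\cdot}(u)\le_s B_{3\cdot}(u)$.

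Write $\pi\ge_V\nu$ if $V(\pi)\ge V(\nu)$ for every TP2 POMDP with $X$ states and discount factor $\rho$.

**Theorem 3.2 (The order respected by all value functions).**

1. *Three states.* Let $X=3$. Under A1, A2′ and A3′, $V$ and every $V_k$ increase in the hazard rate order. For all beliefs,
$$\pi\ge_V\nu\iff\pi\ge_h\nu .$$
2. *Four or more states.* Let $X\ge4$ and let $\pi,\nu$ be strictly positive. Then
$$\pi\ge_V\nu\iff\pi\ge_r\nu .$$
If $\pi\ge_r\nu$ fails, some TP2 POMDP on the same states, with only two observations, has $V(\pi)<V(\nu)$.

Section 4 contains the proof.

### Discussion

**1. What is gained for three states.** The matrices
$$P=\begin{bmatrix}0.6&0.3&0.1\\0.5&0.2&0.3\\0.3&0.1&0.6\end{bmatrix},\qquad B=\begin{bmatrix}0.7&0.2&0.1\\0.3&0.4&0.3\\0.2&0.1&0.7\end{bmatrix}$$
satisfy A2′ and A3′, although neither is TP2. The conclusion is also stronger than Lovejoy's. For example, $(0.5,0.2,0.3)'\ge_h(0.6,0.3,0.1)'$, but these beliefs are not MLR comparable.

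**2. Monotone vectors.** Statement 2(b) of [4, Theorem 4.3] asserts that under A1–A3 every vector of $V_k$ satisfies $\gamma(1)\le\gamma(j)\le\gamma(X)$. Here is a counterexample.

Take $X=3$, $P=I$, two actions with rewards $0$ and $(-1,-1,2)'$, and a sensor that reports whether the state is 1. Near $\pi=(0.8,0.1,0.1)'$, the optimal two-stage policy starts with the first action. It then takes the second action exactly when state 1 has been excluded. So $\rho\,(0,-1,2)'$ is a vector of $V_2$. The correct statement is as follows.

**Corollary 3.3.** Let $X\ge3$ and $i<j$. The inequality $\gamma(i)\le\gamma(j)$ holds for all vectors of all $V_k$ of all TP2 POMDPs if and only if $(i,j)=(1,X)$, or $X=3$ and $(i,j)=(2,3)$.

*Proof.* The inequality holds for all vectors of $V_k$ exactly when moving probability from state $i$ to state $j$ never lowers $V_k$. Moving probability from 1 to $X$ is an MLR increase. For $X=3$, moving it from 2 to 3 is a hazard rate increase. In every other case, a small move from the uniform belief is not an increase in the order given by Theorem 3.2. It therefore lowers some $V$, and hence some $V_k$. ∎

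**3. Myopic bounds and copositive dominance.** The myopic lower bounds in [4, 5, 6] come from proving that
$$Q(\pi,u)-r_u'\pi\le Q(\pi,u+1)-r_{u+1}'\pi\quad\text{for all }\pi.\tag{3}$$
If (3) holds for all $u$, some optimal action is at least as large as every maximizer of $r_u'\pi$.

By [4, Theorem 3.3], (3) follows from A1–A3 and two further conditions. One is Blackwell dominance: $B(u)=B(u+1)L$ for a stochastic matrix $L$. The other is copositive dominance, which for strictly positive matrices means that $P'(u+1)\pi\ge_rP'(u)\pi$ for all $\pi$.

**Corollary 3.4.**

1. Let $X=3$. Then (3) holds under A1, A2′, A3′ and Blackwell dominance, provided $P'(u+1)\pi\ge_hP'(u)\pi$ for all $\pi$.
2. Let $X\ge4$, and let $P(1),P(2)$ be strictly positive TP2 transition matrices that violate copositive dominance. Then (3) fails at $u=1$ in some TP2 POMDP whose first two actions have these transition matrices and a common observation matrix.

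*Proof.* For Statement 1, replacing $P(u)$ by $P(u+1)$ does not lower the continuation value, by Theorem 4.1 below and the convergence of $V_k$. Replacing $B(u)$ by $B(u+1)$ does not lower it either, by Jensen's inequality [9, 12].

For Statement 2, Theorem 3.2 gives a belief $\pi$ and a TP2 POMDP with $V(P'(2)\pi)<V(P'(1)\pi)$. Add two actions with transition matrices $P(1),P(2)$ and uninformative observations. Give them constant rewards so low that $V$ is unchanged. ∎

**4. The role of the horizon.** Let $\pi_1\le_r\pi_2\le_r\pi_3$ be beliefs. Starting from $\pi_1$, compare adding weight $w$ of $\pi_3$ with adding weight $\epsilon$ of $\pi_2$:
$$V_N([\pi_1+w\pi_3])\ \ge\ V_N([\pi_1+\epsilon\pi_2]).\tag{4}$$
These two beliefs need not be MLR comparable, however small $\epsilon>0$ is. For example, take $\pi_i=e_i$, or strictly positive beliefs sufficiently close to these. So Lovejoy's theorem does not give (4).

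**Theorem 3.5 (Finite horizon).** Let $N\ge1$ and $0<w\le1$.

1. For any $X$, every TP2 POMDP satisfies (4) for $0\le\epsilon\le\big(w/(8N)\big)^N$.
2. If $X\ge4$ and $\epsilon>w^N$, some TP2 POMDP violates (4) with $\pi_i=e_i$.

Section 5 contains the proof. By Statement 1, no fixed horizon makes MLR dominance necessary. For $X\ge4$ and fixed $N$, the largest admissible $\epsilon$ is of exact order $w^N$.

**5. What remains open.** Statement 2 of Theorem 3.2 does not cover beliefs with zero entries. Its proof uses action-dependent transitions, so it does not settle the corresponding question for controlled sensing POMDPs alone. We have also not determined the best factor in front of $w^N$ in Theorem 3.5.

## 4 Proof of Theorem 3.2

We first describe the idea. With three states, hazard rate monotonicity reduces to comparing a belief with one supported on two states, where the optimal vectors are totally ordered.

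For the converse, group the states into low, middle and high, and start with the payoff $(0,1,1)'$. Add a sensor that occasionally reveals that the state is not high. When it does not reveal this, offer a sure payment equal to the current expected payoff. Up to scale and an additive constant, this replaces the payoff of the high state by the mean payoff. Repetition produces a payoff that tests only the likelihood ratio of the other two groups.

In a stationary POMDP, each offer must be made unattractive except at the right time and after the right observation. This is the role of the fourth state: its small probability serves as a clock.

### 4.1 Notation

Extend each function $f$ on beliefs to nonnegative vectors by $f(x)=|x|f([x])$ and $f(0)=0$. For an observation matrix $B$, put
$$f_B(x)=\sum_y f(B_yx).$$
Value iteration then reads
$$V_{k+1}(\pi)=\max_u\big\{r_u'\pi+\rho\,(V_k)_{B(u)}(P'(u)\pi)\big\}.\tag{5}$$
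If $f(x)=\max_{\gamma\in\Gamma}\gamma'x$, a maximizing $\gamma$ is called *active* at $x$.

### 4.2 Three key results

**Theorem 4.1 (Preservation of hazard rate monotonicity).** Let $f$ be piecewise linear, convex and hazard rate increasing on $\Pi(3)$. If $P$ satisfies A2′ and $B$ satisfies A3′, then $\pi\mapsto f(P'\pi)$ and $f_B$ have the same three properties.

*Proof.* Only monotonicity needs proof. Put $\pi^-=(\pi(1),\pi(2)+\pi(3),0)'$. By (2), the set $\{\nu:\nu\le_h\pi\}$ is the convex hull of $e_1$, $\pi^-$ and $\pi$. So a convex function $g$ is hazard rate increasing if and only if
$$g(e_1)\le g(\pi)\quad\text{and}\quad g(\pi^-)\le g(\pi)\qquad\text{for all }\pi.$$

*Transitions.* This step is a case of a classical preservation property [7, 10], which we verify directly. Put $a_i=P_{i2}+P_{i3}$ and $t_i=P_{i3}$. By A2′, $a$ is increasing and $a_it_j\ge a_jt_i$ for $i<j$.

It suffices to show $P'\nu\le_hP'\pi$ for $\nu\in\{e_1,\pi^-\}$. Since $a'\nu\le a'\pi$, it remains to check that
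$$(a'\nu)(t'\pi)-(a'\pi)(t'\nu)\ge0 .$$
For $\nu=e_1$, the left side is $\sum_j\pi(j)(a_1t_j-a_jt_1)\ge0$. For $\nu=\pi^-$, it equals
$$\pi(3)\big\{(a'\nu)(t_3-t_2)-(t'\nu)(a_3-a_2)\big\}.$$
This vanishes if $a_2=0$. Otherwise put $c=t_2/a_2$. Then $t'\nu\le c\,a'\nu$ and $t_3-t_2\ge c(a_3-a_2)\ge0$, so it is nonnegative.

*Observations.* Convexity gives $f_B(\pi)\ge f(\pi)\ge f(e_1)=f_B(e_1)$. To compare $\pi$ with $\pi^-$, we may assume by continuity that $\pi$ is strictly positive.

Let $x_y=B_y\pi^-$, whose third entry is zero. For each nonzero $x_y$ choose an active vector $\gamma_y$, making the same choice for proportional $x_y$. If $y<z$ and $x_y,x_z$ are nonzero and not proportional, then $d=\gamma_z-\gamma_y$ satisfies $d'x_y\le0\le d'x_z$. Hence
$$d(2)\,\big\{x_y(1)x_z(2)-x_z(1)x_y(2)\big\}=x_y(1)\,d'x_z-x_z(1)\,d'x_y\ge0 .$$
The term in braces is positive because $B_{1\cdot}\le_rB_{2\cdot}$. So $\gamma_y(2)$ increases with $y$. Every vector is active at $0$, so we can extend the choice to those $y$ with $x_y=0$ and keep $\gamma_y(2)$ increasing.

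By hazard rate monotonicity of $f$,
$$f(B_y\pi)\ge f\big(x_y+\pi(3)(B_{3y}-B_{2y})e_2\big)\ge f(x_y)+\pi(3)(B_{3y}-B_{2y})\gamma_y(2).$$
Sum over $y$. Since $B_{2\cdot}\le_sB_{3\cdot}$, the last terms have a nonnegative sum. Thus $f_B(\pi)\ge f_B(\pi^-)$. ∎

Next we construct the repeated offers. Fix $n\ge1$, $\lambda\in(0,1)$ and $\xi\in\Pi(3)$ with $\xi(1)>0$. Put
$$D_1=\operatorname{diag}(\lambda,\lambda,0),\qquad D_2=I-D_1,\qquad m=\frac{\xi(2)}{\xi(1)+\xi(2)},$$
$$\xi_t=[D_2^{\,n-t}\xi]\quad(0\le t\le n),\qquad h_t=(1-m)\prod_{i=0}^{t-1}\xi_i(3)\quad(0\le t\le n+1).$$
On $\mathbb R^3_+$, define $F_0(x)=x(2)+x(3)$ and, for $t=0,\dots,n-1$,
$$\begin{aligned}F_{2t+1}(x)&=\max\{F_{2t}(x),\,b_t|x|\},& b_t&=F_{2t}(\xi_t),\\ F_{2t+2}(x)&=c_t|x|+\rho F_{2t}(D_1x)+\rho F_{2t+1}(D_2x),\qquad& c_t&=\max_{\Pi(3)}F_{2t+1}.\end{aligned}\tag{6}$$
The choice of $c_t$ ensures that $0\le F_0\le F_1\le\dots\le F_{2n}$. Write $F=F_{2n}$, $b=F(\xi)$ and $h=h_{n+1}$. For fixed $n$,
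$$h\to(1-m)\,\xi(3)^{n+1}\quad\text{as }\lambda\to0.\tag{7}$$

**Theorem 4.2 (Repeated offers isolate a likelihood ratio).** We have $F\le b$ on the segment from $e_1$ to $\xi$. For every $x\in\mathbb R^3_+$,
$$F(x)-b|x|\ \ge\ (\rho\lambda)^n\big\{(1-m)x(2)-m\,x(1)-h|x|\big\}.\tag{8}$$

*Proof.* Let $g_t=(-m,\,1-m,\,h_t)'$, and let $C_t$ be the convex cone generated by $e_1$, $(1-m,m,0)'$ and $\xi_t$. On these three generators, $g_t'x$ takes the values
$$-m\ \le\ 0\ \le\ h_{t+1}.\tag{9}$$
We show by induction that, for some constant $d_t$,
$$F_{2t}(x)\ge d_t|x|+(\rho\lambda)^t g_t'x\quad\text{for all }x,\text{ with equality on }C_t.\tag{10}$$
For $t=0$, take $d_0=m$.

Assume (10) for some $t<n$. By (9), $b_t=d_t+(\rho\lambda)^th_{t+1}$ and $F_{2t+1}(x)=b_t|x|$ on $C_t$. Both $D_1$ and $D_2$ map $C_{t+1}$ into $C_t$. Therefore
$$F_{2t+2}(x)\ge(c_t+\rho d_t)|x|+\rho(\rho\lambda)^t\big\{g_t'D_1x+h_{t+1}|D_2x|\big\},$$
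with equality on $C_{t+1}$. Since $|D_2x|=(1-\lambda)|x|+\lambda x(3)$, the term in braces equals
$$\lambda g_{t+1}'x+(1-\lambda)h_{t+1}|x|.$$
This proves (10) for $t+1$.

At $t=n$ we obtain $b=d_n+(\rho\lambda)^nh$. Both assertions now follow from (9), (10) and $h_n\ge0$. ∎

It remains to realize $F$ in a stationary POMDP. Let $X\ge4$, $j\in\{1,\dots,X-1\}$, $\zeta\in(0,1)$ and $0<\delta<1-\lambda$. For $1\le l<X$, define the grouping map
$$\Lambda_l\pi=\Big(\sum_{i\le l}\pi(i),\ \ \pi(l+1),\ \sum_{i>l+1}\pi(i)\Big)'.$$
We use the following matrices. Each sensor has two observations.

- $P^{l,\epsilon}$ has $i$-th row $\epsilon e_1'+(1-\epsilon)e_2'$ for $i\le l$, $e_3'$ for $i=l+1$, and $e_4'$ for $i>l+1$.
- $P^\circ$ sends every state to the belief $\pi^\circ=\delta e_1+(1-\delta)e_2$.
- $B^{\rm test}$ gives observation 2 with probabilities $\delta,\,1-\lambda,\,1-\lambda,\,1,\dots,1$ in states $1,\dots,X$.
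- $B^{\rm scr}$ gives observation 2 with probability $\zeta$ in states below $j$, and with probability 1 in the other states.

The POMDP has numbered actions $0,\dots,2n-1$ and two named actions.

| Action | Reward vector | Transition | Sensor |
|---|---|---|---|
| $0$ | $(0,0,1,\dots,1)'-\delta^{-1/2}e_1$ | $P^\circ$ | uninformative |
| $l=2t+1$ | $b_t\mathbf 1-\delta^{-l-1/2}e_1$ | $P^\circ$ | uninformative |
| $l=2t+2$ | $c_t\mathbf 1-\delta^{-l-1/2}e_1$ | $P^{2,\delta^{2t+1}}$ | $B^{\rm test}$ |
| enter | $(c_{n-1}-K)\mathbf 1$ | $P^{j,\delta^{2n-1}}$ | $B^{\rm test}$ |
| screen | $(1-\rho)(b-K)\mathbf 1$ | $I$ | $B^{\rm scr}$ |

Here $K$ is independent of $\delta$ and so large that both named actions have reward at most $-1-\rho c_{n-1}/(1-\rho)$. All the rewards are increasing and all the matrices have MLR increasing rows. So A1–A3 hold.

**Theorem 4.3 (Stationary realization).** The value function of this POMDP is bounded uniformly in $\delta$. For each fixed belief $\pi$ with $\pi(1)>0$, as $\delta\to0$,
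$$Q(\pi,l)\to-\infty\quad(0\le l<2n),\qquad Q(\pi,\text{enter})\to F(\Lambda_j\pi)-K .$$
The same limits hold for $Q_{n+1}$. They remain valid if the action screen is deleted.

*Proof.* Every reward is at most $c_{n-1}$, and entering forever is a feasible policy. Hence
$$\frac{c_{n-1}-K}{1-\rho}\le V\le\frac{c_{n-1}}{1-\rho}.$$
This gives the first limit. It also shows that the named actions have $Q\le-1$ at every belief.

Say that a family of beliefs $\pi^\delta$ is at *level $l$ with limit $x$* if $\pi^\delta(1)/\delta^{l+1}$ has a positive finite limit and $\Lambda_2\pi^\delta\to x$, where $x(1)>0$. We claim that for such a family,
$$V(\pi^\delta)\to F_l(x)\qquad(0\le l<2n).\tag{11}$$
At level $l$, the expected penalty $\delta^{-i-1/2}\pi^\delta(1)$ of action $i$ tends to $0$ if $i\le l$, and to $\infty$ if $i>l$.

The family $\pi^\circ$ is at level 0, and repeating action 0 there earns $-\delta^{1/2}/(1-\rho)$. For small $\delta$ no other action is optimal at $\pi^\circ$, so $V(\pi^\circ)\to0$. Consequently, at level $l$,
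$$Q(\pi^\delta,0)\to F_0(x),\qquad Q(\pi^\delta,2t+1)\to b_t\quad(2t+1\le l).$$

We now prove (11) by induction on $l$. Consider an action $2t+2\le l$. After its transition, state 1 has probability asymptotic to $\delta^{2t+1}x(1)$. The probabilities of states $2,3,4$ tend to the entries of $x$. The probability of observation $y$ therefore tends to $|D_yx|>0$.

The posterior has limit $[D_yx]$. It is at level $2t$ if $y=1$, and at level $2t+1$ if $y=2$. By the induction hypothesis and (6),
$$Q(\pi^\delta,2t+2)\to F_{2t+2}(x).$$
Since the $F_i$ increase with $i$, the largest limit among actions $0,\dots,l$ is $F_l(x)\ge0$. All other actions eventually have $Q\le-1$. This proves (11).

The same computation, with $t=n-1$ and $x=\Lambda_j\pi$, gives the limit for enter.

For finite horizons, the bounds on $V$ also hold for $V_k$, and $V_k(\pi^\circ)\to0$ for each $k$. The same induction proves (11) for $V_k$ whenever $k\ge\lfloor l/2\rfloor+1$. This covers $V_n$ at levels $2n-2$ and $2n-1$, as required for $Q_{n+1}$. No step needs screen to be available. ∎

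### 4.3 Completing the proof

*Statement 1.* Increasing linear functions are hazard rate increasing, and sums and maxima preserve this property. By (5) and Theorem 4.1, every $V_k$ is hazard rate increasing, and so is $V$. Since A2 and A3 imply A2′ and A3′, $\pi\ge_h\nu$ implies $\pi\ge_V\nu$.

Conversely, suppose that one of the inequalities in (2) fails. If $\pi(1)>\nu(1)$, take $P=I$ and a single action with reward $(0,1,1)'$. Then $V(\pi)<V(\nu)$.

If $\pi(2)\nu(3)>\nu(2)\pi(3)$, put $c=\pi(3)/(\pi(2)+\pi(3))$. Take $P=I$, two actions with rewards $0$ and $(-c,-c,1-c)'$, and a sensor that reports whether the state is 1. No belief reachable from $\pi$ has a positive expected reward, so $V(\pi)=0$. From $\nu$, the second action has a positive expected reward once state 1 is excluded. So $V(\nu)>0$.

*Statement 2.* Sufficiency is Lovejoy's theorem. Suppose that $\pi\ge_r\nu$ fails. Both beliefs are strictly positive, so for some $j$,
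$$\pi(j)\nu(j+1)>\nu(j)\pi(j+1).$$
Let $\xi$ be the normalization of $\big(\pi(j),\pi(j+1),\sum_{i>j+1}\pi(i)\big)'$. Then $\xi(3)<1$ and
$$\Delta:=(1-m)\nu(j+1)-m\,\nu(j)>0 .$$
Put $\zeta=\Delta/2$. By (7), we can choose $n$ and then $\lambda$ so that $h<\Delta/2$. Consider the POMDP of Theorem 4.3.

*Upper bound at $\pi$.* Let $\mathcal S$ be the set of beliefs $\tilde\pi$ with $\tilde\pi(1)>0$ whose restriction to $\{j,\dots,X\}$ is a nonnegative multiple of that of $\pi$. This set contains $\pi$ and is closed under the belief updates of screen.

For $\tilde\pi\in\mathcal S$, the point $\Lambda_j\tilde\pi$ lies on the segment from $e_1$ to $\xi$. Thus $F(\Lambda_j\tilde\pi)\le b$ by Theorem 4.2. By Theorem 4.3 and (1), the finite number
$$A=\sup_{\tilde\pi\in\mathcal S}\ \limsup_{\delta\to0}V(\tilde\pi)$$
satisfies
$$A\le\max\{\,b-K,\ (1-\rho)(b-K)+\rho A\,\}.$$
Hence $\limsup_{\delta\to0}V(\pi)\le A\le b-K$.

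*Lower bound at $\nu$.* Screen once. After observation 1, screen forever, which earns $b-K$. After observation 2, enter and then act optimally. Put
$$x=\Big(\nu(j)+\zeta\sum_{i<j}\nu(i),\ \ \nu(j+1),\ \sum_{i>j+1}\nu(i)\Big)'.$$
Observation 2 has probability $|x|\le1$. Theorem 4.3 and (8) give
$$\begin{aligned}\liminf_{\delta\to0}V(\nu)&\ge b-K+\rho\big(F(x)-b|x|\big)\\&\ge b-K+\rho(\rho\lambda)^n(\Delta-\zeta-h)\ >\ b-K .\end{aligned}$$
So $V(\nu)>V(\pi)$ for all sufficiently small $\delta$. ∎

## 5 Proof of Theorem 3.5

*Statement 2.* For $N=1$, use a single action with reward $(0,1,\dots,1)'$.

For $N\ge2$, use Theorem 4.3 without screen, with $n=N-1$, $j=1$ and $\xi=[(1,0,w)']$. Then $m=0$. By (8),
$$\lim_{\delta\to0}\big\{V_N([e_1+\epsilon e_2])-V_N([e_1+we_3])\big\}\ge(\rho\lambda)^n\Big(\frac{\epsilon}{1+\epsilon}-h\Big).$$
If $\epsilon>w^N$, then $\epsilon/(1+\epsilon)>(w/(1+w))^N$. By (7), the right side is positive for small $\lambda$.

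*Statement 1.* We may assume that all $P(u)$, $B(u)$ and $\pi_i$ are strictly positive. To see this, multiply each matrix, and each row $\pi_i'$, on the right by the square stochastic matrix with entries proportional in each row to $t^{(i-j)^2}$. For $0<t<1$ this matrix is strictly positive and TP2, and it tends to $I$ as $t\to0$. Products of TP2 matrices are TP2, and $V_N$ is continuous in the model parameters.

Say that $f$ has property $H(\kappa,a)$ if
$$f([\pi_1+s\pi_3])\ge f([\pi_1+\kappa s\pi_2])$$
for all $s\ge a$ and all strictly positive beliefs $\pi_1\le_r\pi_2\le_r\pi_3$. Increasing linear functions have this property whenever $\kappa\le1$. It is preserved by sums, positive multiples, maxima and composition with $P'(u)$. The next lemma handles observations.

**Lemma 5.1.** Let $\kappa,a\in(0,1]$ and $\eta\in(0,\frac12]$. Suppose that $f$ is piecewise linear, convex and MLR increasing, and has property $H(\kappa,a)$. If $B$ is strictly positive and TP2, then $f_B$ has property $H\big(\kappa a\eta/8,\ a/(1-\eta)\big)$.

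*Proof.* Fix $\pi_1,\pi_2,\pi_3$ and $s\ge a/(1-\eta)$. Put
$$c=\kappa s/2,\qquad\tau=a\eta/4,\qquad\epsilon=\tau c .$$
We must show that $f_B([\pi_1+\epsilon\pi_2])\le f_B([\pi_1+s\pi_3])$.

Let $p_i(y)=|B_y\pi_i|$, with distribution function $G_i$. Since $B$ is TP2, $p_1\le_rp_2\le_rp_3$. Also $v_y=f([B_y(\pi_1+s\pi_3)])$ increases with $y$. Choose $\gamma_z$ active at $B_z(\pi_1+\epsilon\pi_2)$, and set
$$\alpha_z=v_zp_1(z)-\gamma_z'B_z\pi_1,\qquad\beta_z=\gamma_z'B_z\pi_2-v_zp_2(z).$$
MLR monotonicity gives $\alpha_z\ge0$.

*Step 1: a bound on $\beta_z$.* Suppose that $z\le y$, $sp_3(y)\ge ap_1(y)$ and $0\le t\le\kappa sp_3(y)/p_2(y)$. Apply MLR monotonicity, and then $H(\kappa,a)$ to the beliefs $[B_y\pi_i]$ with weight $sp_3(y)/p_1(y)$. This gives
$$f([B_z(\pi_1+t\pi_2)])\le f\Big(\Big[B_y\Big(\pi_1+\frac{\kappa sp_3(y)}{p_2(y)}\pi_2\Big)\Big]\Big)\le v_y .$$
Since $\gamma_z'x\le f(x)$ for all $x\ge0$, it follows that
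$$t\beta_z\le\alpha_z+\big(p_1(z)+tp_2(z)\big)(v_y-v_z).\tag{12}$$

Let $y^*$ be the least $y$ with $sp_3(y)\ge ap_1(y)$ and $2p_3(y)\ge p_2(y)$. The largest observation satisfies both conditions, so $y^*$ exists. Both conditions hold for every $y\ge y^*$. Define
$$\omega_z=\begin{cases}1&\text{if }sp_3(z)<ap_1(z),\\ \max\{0,\ 1-2p_3(z)/p_2(z)\}&\text{otherwise.}\end{cases}$$
Then $\omega_z=0$ for $z\ge y^*$.

We have $(1-\omega_z)c\beta_z\le\alpha_z$. This is trivial if $\omega_z=1$, and otherwise it is (12) with $y=z$. For $z<y^*$, add $\omega_z$ times (12) with $y=y^*$ and $t=c$. For every $z$ we obtain
$$c\beta_z\le2\alpha_z+\omega_z\big(p_1(z)+cp_2(z)\big)(v_{y^*}-v_z).$$

*Step 2: summing over observations.* Put $m_z=\omega_z\big(\tau p_1(z)+\epsilon p_2(z)\big)$. Since $2\tau\le1$,
$$\begin{aligned}f_B(\pi_1+\epsilon\pi_2)&=\sum_z\big\{(p_1(z)+\epsilon p_2(z))v_z-\alpha_z+\epsilon\beta_z\big\}\\&\le\sum_z(p_1(z)+\epsilon p_2(z))v_z+\sum_{z<y^*}m_z(v_{y^*}-v_z).\end{aligned}$$
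We need the last expression to be at most
$$\frac{1+\epsilon}{1+s}\sum_z\big(p_1(z)+sp_3(z)\big)v_z.$$
Both expressions are linear in the increasing sequence $v$, with coefficients summing to $1+\epsilon$. By summation by parts, it suffices to prove for every $z$ that
$$\mathbb 1\{z<y^*\}\sum_{y\le z}m_y\ \le\ \epsilon(G_2-G_3)(z)+\frac{s-\epsilon}{1+s}(G_1-G_3)(z).\tag{13}$$
The right side is nonnegative, so let $z<y^*$.

Each $y<y^*$ satisfies $\omega_yp_2(y)\le p_2(y)-p_3(y)+(a/s)p_1(y)$. As $\epsilon a/s\le\tau/2$,
$$\sum_{y\le z}m_y\le\epsilon(G_2-G_3)(z)+\tfrac32\tau G_1(z).$$

Also, either $p_3(z)<(1-\eta)p_1(z)$ or $p_3(z)<p_2(z)/2$. By MLR dominance, the same inequality holds at every smaller observation. Since $G_2\le G_1$, both cases give $(G_1-G_3)(z)\ge\eta G_1(z)$.

Finally, $\epsilon\le s/4$ and $s/(1+s)\ge a/2$. So the last term of (13) is at least $\frac38a\eta\,G_1(z)=\frac32\tau G_1(z)$. This proves (13) and the lemma. ∎

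To finish, put $a_k=wk/N$ and $\eta_k=1/(k+1)$, so that $a_{k+1}=a_k/(1-\eta_k)$. The function $V_1$ has property $H(1,a_1)$. By Lovejoy's theorem, (5) and Lemma 5.1, $V_N$ has property $H(\kappa_N,w)$ with
$$\kappa_N=\prod_{k=1}^{N-1}\frac{a_k\eta_k}{8}=\frac{w^{N-1}}{N(8N)^{N-1}} .$$
Thus (4) holds for $\epsilon=\kappa_Nw\ge\big(w/(8N)\big)^N$. It holds for all smaller $\epsilon\ge0$ because $[\pi_1+\epsilon\pi_2]$ is MLR increasing in $\epsilon$. ∎

## References

[1] S. C. Albright. Structural results for partially observable Markov decision processes. *Operations Research*, 27(5):1041–1053, 1979.

[2] A. Krishna, R. Meshram and K. R. Kaza. Optimal threshold type policies for partially observable restless bandits. arXiv:2609.13886.

[3] V. Krishnamurthy. *Partially Observed Markov Decision Processes: From Filtering to Controlled Sensing*. Cambridge University Press, 2016.

[4] V. Krishnamurthy. New sufficient conditions for lower bounding the optimal policy of a POMDP using Lehmann precision. arXiv:1806.08733, 2018.

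[5] V. Krishnamurthy and U. Pareek. Myopic bounds for optimal policy of POMDPs: An extension of Lovejoy's structural results. *Operations Research*, 63(2):428–434, 2015.

[6] W. S. Lovejoy. Some monotonicity results for partially observed Markov decision processes. *Operations Research*, 35(5):736–743, 1987.

[7] J. Lynch, G. Mimmack and F. Proschan. Uniform stochastic orderings and total positivity. *Canadian Journal of Statistics*, 15(1):63–69, 1987.

[8] K. Mitsuhashi and H. Sasahara. Monotonicity in sensor scheduling for remote state estimation over hidden Markov channels. arXiv:2612.40096.

[9] U. Rieder. Structural results for partially observed control models. *Zeitschrift für Operations Research*, 35:473–490, 1991.

[10] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[11] R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21(5):1071–1088, 1973.

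[12] C. C. White and D. P. Harrington. Application of Jensen's inequality to adaptive suboptimal design. *Journal of Optimization Theory and Applications*, 32(1):89–99, 1980.

[13] W. Whitt. Uniform conditional stochastic order. *Journal of Applied Probability*, 17(1):112–123, 1980.

[14] N. Zhang, I. T. Castro and M. L. Gamiz. Maintenance optimization of a two-component system with mixed observability. arXiv:2603.04280.
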